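# Estimating causal structure with secondary variables: a convex likelihood and optimal rates for linear-Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conditional DAG model, each of $p$ primary variables has one known cause among a set of possibly dependent secondary variables. We show that in the linear-Gaussian case this pairing removes the need to search over graphs. When feedback is allowed and no sparsity is imposed, maximum likelihood is equivalent to a convex program for every nonsingular sample covariance matrix, although the likelihood can have spurious local maxima. The problem becomes NP-hard if acyclicity is imposed, or if each node has two secondary variables.

For in-degree at most $d$, a sparse form of the program has size $p^{d+O(1)}$. With independent errors and valid secondary variables whose strength $s$ is bounded below, it estimates the structural equations at the minimax average rate $d\log(ep/d)/n$. For acyclic graphs with normalised edge size at least $\beta$, a second algorithm of similar size recovers the graph exactly. It needs only the optimal order of $\log p/(s\beta^2)$ samples when $ds$ is bounded and the secondary effects have a well-conditioned covariance. Neither guarantee requires faithfulness, or a bound on out-degrees, numbers of ancestors or the condition number of the primary variables.

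*Keywords:* graphical models, causal inference, instrumental variables, semidefinite programming, minimax rates

## 1 Introduction

This paper concerns the cost, in computation and in samples, of learning causal relationships among primary variables $Y_1,\dots,Y_p$ when each $Y_i$ has a known, observed cause $X_i$. Oates, Smith and Mukherjee (2014) formalised this setting as the conditional DAG (CDAG) model, in which the secondary variables $X_i$ may depend on one another. They studied identifiability and consistency for fixed $p$ under a partial faithfulness assumption. Their estimator is computed by integer linear programming, and they left high-dimensional estimation open.

The motivating applications are molecular: $X_i$ might be a genotype or a total protein level, and $Y_i$ the corresponding transcript or phosphoprotein. There $p$ can far exceed the sample size $n$. Networks contain feedback, long cascades and hubs, while the secondary variables can be weak and strongly correlated. It is reasonable to suppose that each variable has few direct causes. It is much less reasonable to suppose that it has few children or few ancestors.

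We obtain three results for the linear-Gaussian model.

1. **The likelihood has an exact convex form.** Over all directed graphs, cyclic ones included, maximum likelihood is a log-determinant program whenever the sample covariance is nonsingular (Theorem 1). The data need not come from the model. Requiring acyclicity, or allowing a second secondary variable per node, makes the problem NP-hard (Theorem 2).
2. **A sparse form of the program is rate-optimal.** It replaces the parent-set indicators of the integer program by small positive semidefinite matrices, and the acyclicity constraints by one log-determinant. With independent errors, in-degree $d$ and valid secondary variables of strength $s$, its average error is $O(d\log(ep/d)/(ns^2))$, with or without feedback (Theorem 3). This is minimax for fixed $s$. Bounded violations of validity add a term proportional to their average size.
3. **CDAGs can be recovered exactly.** If edges have normalised size at least $\beta$, then $O(d\log p/(s\beta)^2)$ samples and time $p^{d+O(1)}$ suffice. If the secondary effects have a well-conditioned covariance, this improves to $O((d+1/s)\log p/\beta^2)$ (Theorem 4), which is optimal when $ds$ is bounded (Theorem 5).

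Identifiability of the linear model follows from the classical rank condition for simultaneous equations, so the issue is estimation. Cai, Bazerque and Giannakis (2013) apply local optimisation to a penalised form of this likelihood, and Drton, Fox and Wang (2019) compute local maxima for general cyclic models. Logsdon and Mezey (2010) pass through the undirected graph, whose conditional likelihood is convex (Sohn and Kim, 2012) but whose neighbourhoods are large at hubs.

Other methods first regress $Y$ on $X$. The theory of Chen et al. (2018) takes $p=o(n)$ and assumes restricted eigenvalue conditions. Li, Shen and Pan (2023) allow unknown targets but rely on this regression being sparse, which generically means few ancestors. For sparse cyclic models observed under perfect interventions, Hütter and Rigollet (2020) obtain near-minimax rates under a spectral bound, using a nonconvex second stage.

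Without secondary variables, faithfulness can be avoided by exhaustive penalised likelihood (van de Geer and Bühlmann, 2013), or in polynomial time under restrictions on the error variances (Ghoshal and Honorio, 2018; Gao, Tai and Aragam, 2022). For undirected graphs, Misra, Vuffray and Lokhov (2020) give guarantees that are free of condition numbers, in time $p^{O(d)}$. We know of no earlier guarantee of that kind for the present model, nor of an exact convex form of its likelihood.

Section 2 defines the model, proves the computational results and describes the estimators. Section 3 gives the statistical guarantees and lower bounds.

## 2 Methodology

### 2.1 A statistical framework

Write $V=\{1,\dots,p\}$. Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 1 (Model).** Let $X$ be a centred Gaussian vector with unknown nonsingular covariance, and let
$$AY=\Gamma X+\varepsilon,\qquad \varepsilon\sim N(0,I_p)\ \text{independent of }X, \tag{1}$$
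where $A=(a_{ij})$ is invertible with nonzero diagonal. The graph $G$ has an edge $j\to i$ when $j\ne i$ and $a_{ij}\neq0$. The secondary variables are *valid* if $\Gamma$ is diagonal. The model is a *CDAG* if they are valid and $G$ is acyclic.

Dividing equation $i$ by $a_{ii}$ gives the usual regression form, so the error variances are unrestricted. Write $\mathrm{pa}(i)$ for the parents of $i$ and $Z=\Gamma X$ for the *secondary effects*. Invalidity is measured by
$$\rho_i=\operatorname{Var}(Z_i\mid X_i),\qquad \bar\rho=p^{-1}\sum_i\rho_i,$$
which vanish for valid secondary variables. The statistical results draw on three assumptions.

**Assumption 1 (Sparsity).** Every node has at most $d$ parents, where $1\le d<p$.

**Assumption 2 (Strength).** For some $s\in(0,1]$ and all $i$, $\operatorname{Cov}(Z_{-i}\mid X_i)\succeq sI$.

**Assumption 3 (Edge size).** For some $\beta\in(0,1)$, every edge $j\to i$ and every $U\subseteq V\setminus\{j\}$ with $|U|\le2d$ satisfy
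$$|a_{ij}|\operatorname{sd}(Y_j\mid Y_U,X_i,X_j)\ge\beta.$$

**Remark 1.** For valid secondary variables, $\operatorname{Cov}(Z)\succeq sI$ implies Assumption 2. Their dependence is otherwise arbitrary. Assumption 3 says that no parent has a nearly perfect substitute built from a few other variables. Its left side is at least $|a_{ij}|/(\sum_ka_{kj}^2)^{1/2}$. It therefore holds with some $\beta>0$ for every $A$, even when paths cancel exactly.

### 2.2 Convexity of the likelihood

In this subsection only, we allow hidden confounding along a given undirected graph $H$. That is, $\varepsilon\sim N(0,\Psi^{-1})$, where $\Psi\succ0$ and $\Psi_{ij}=0$ for distinct $i,j$ that are not adjacent in $H$. The empty graph gives model (1) after the equations are rescaled.

Let $\hat\Sigma$ be the sample second-moment matrix of $(Y,X)$. Up to constants, the negative log-likelihood of $Y$ given $X$ is $\ell(A,\Gamma,\Psi)=L(N)$, where
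$$L(N)=\operatorname{tr}(\hat\Sigma N)-\log\det N_{YY},\qquad N=[A,\,-\Gamma]^\top\Psi\,[A,\,-\Gamma].$$
We minimise $\ell$ over all invertible $A$, diagonal $\Gamma$ and admissible $\Psi$. The matrix $N$ has rank $p$, and $N_{XX}=\Gamma\Psi\Gamma$ inherits the zeros of $\Psi$. Dropping the rank constraint gives the convex program
$$\text{minimise } L(N)\quad\text{over } N\succeq0\ \text{ with } (N_{XX})_{ij}=0\text{ for distinct }i,j\text{ not adjacent in }H. \tag{2}$$

**Theorem 1 (Exact convexity).** Let $\hat\Sigma\succ0$ be arbitrary.

(i) The minimum of (2) equals $\inf\ell$. Any feasible $N$ with nonsingular diagonal blocks explicitly yields parameters with $\ell\le L(N)$.

(ii) If $\hat\Sigma_{YX}$ is invertible, then (2) has a unique solution $\hat N$. The maximum likelihood estimate exists, is unique up to rescaling the equations, and is given by
$$\Gamma^{-1}A=-\hat N_{XX}^{-1}\hat N_{XY},\qquad \Gamma\Psi\Gamma=\hat N_{XX}.$$

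*Proof.* The function $L$ is lower semicontinuous and coercive on the positive semidefinite cone, so the minimum is attained. It is at most $\inf\ell$ because (2) is a relaxation.

(i) Fix nonsingular diagonal blocks. Then $N\succeq0$ if and only if $N_{XY}=-N_{XX}^{1/2}ON_{YY}^{1/2}$ with $\|O\|_{\rm op}\le1$. The zero constraints do not involve $O$, and $L$ is affine in $O$. By the singular value decomposition, $L$ is therefore minimised at an orthogonal $O$. The resulting $N$ arises from
$$\Psi=N_{XX},\qquad\Gamma=I,\qquad A=N_{XX}^{-1/2}ON_{YY}^{1/2}.$$
Apply this to $N+\delta I$, with $N$ optimal, and let $\delta\downarrow0$.

(ii) The identity matrix is strictly feasible. Every minimiser $N$ thus satisfies the optimality conditions
$$\Delta:=\hat\Sigma-\begin{pmatrix}N_{YY}^{-1}&0\\0&E\end{pmatrix}\succeq0,\qquad \Delta N=0, \tag{3}$$
where $E$ holds the multipliers of the zero constraints. The off-diagonal block of $\Delta$ is $\hat\Sigma_{YX}$, so $\operatorname{rank}\Delta\ge p$. Also $\operatorname{rank}N\ge p$, since $N_{YY}\succ0$. Hence both ranks equal $p$, and
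$$\ker N=\operatorname{range}\Delta=\{(\hat\Sigma_{YX}u,\ \Delta_{XX}u):u\in\mathbb R^p\}.$$
If $N_{XX}v=0$, then $(0,v)\in\ker N$, which forces $u=0$ and $v=0$. So $N_{XX}\succ0$. As $N$ has rank $p$, it equals $[F,-I]^\top N_{XX}[F,-I]$ with $F=-N_{XX}^{-1}N_{XY}$, and $F$ is invertible because $N_{YY}$ is.

Two minimisers share $N_{YY}$, by strict concavity of $\log\det$. Their average is also a minimiser and so has rank $p$. They therefore share their kernel, which determines $N_{YY}^{-1}N_{YX}$ and hence $N$. Finally, the minimisers of $\ell$ are exactly the parameters that map to $\hat N$. ∎

For data with a density, the conditions of (ii) hold almost surely once $n\ge2p$. Program (2) is a determinant maximisation problem, solvable to additive accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (see Vandenberghe, Boyd and Wu, 1998).

**Remark 2.** Both arguments have precedents. The optimisation over $O$ is the one used by Olkin and Pukelsheim (1982) for distances between random vectors. The rank count parallels the proof that linearly independent pure quantum states are best distinguished by an orthogonal measurement (Kennedy, 1973; Eldar, Megretski and Verghese, 2003). Here the whitened columns of $\hat\Sigma_{YX}$ act as the states, and the structural equations as the measurement.

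From now on $H$ is empty and $\Psi=I$. Let $a_i$ denote row $i$ of $A$, and let $\Sigma_i$ be the sample residual covariance of $Y$ given $X_i$. Minimising over $\Gamma$ leaves
$$\ell(A)=\sum_i a_i^\top\Sigma_ia_i-\log\det(AA^\top). \tag{4}$$
In the constructions below we specify $\hat\Sigma_{YY}$ and the columns $c_i$ of $\hat\Sigma_{YX}$. We then take $\hat\Sigma_{XX}$ to be $\hat\Sigma_{XY}\hat\Sigma_{YY}^{-1}\hat\Sigma_{YX}$ with its diagonal raised to $1$. This gives $\hat\Sigma\succ0$ provided that every $\hat\Sigma_{YY}-c_ic_i^\top\succ0$.

**Example 1 (A spurious local optimum).** Let $p=3$ and $K=I-t\mathbf 1\mathbf 1^\top$. Put $\hat\Sigma_{YY}=I+K$ and $c_i=K\mathbf e_i/\sqrt{1-t}$, where $\mathbf e_i$ is a coordinate vector. Then $\Sigma_i=I+K_i$, where $K_i=K-c_ic_i^\top$ satisfies $K_i\mathbf e_i=0$. For a matrix $W$ with rows $w_i$,
$$\ell(I+W)=3+\tfrac12\|W+W^\top\|_F^2+\sum_iw_i^\top K_iw_i+O(\|W\|^3).$$
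At $t=1/3$, each $K_i$ is positive semidefinite with kernel $\operatorname{span}(\mathbf e_i,\mathbf 1)$. The quadratic form then vanishes only if $W$ is skew and the two off-diagonal entries in each row agree, which forces $W=0$.

By continuity, $A=I$ is a strict local minimum for $t$ slightly above $1/3$. It is not global, because (3) would require $\hat\Sigma_{YY}-I=K\succeq0$.

### 2.3 Limits of tractability

Theorem 1 depends both on admitting feedback and on the one-to-one pairing.

**Theorem 2 (Hardness).** Given a rational $\hat\Sigma\succ0$, it is NP-hard to approximate $\inf\ell$ to within $p^{-5}$ in each of these cases:

(i) $G$ must be acyclic, with or without the restriction that in-degrees are at most $3$;

(ii) $G$ is unrestricted, but each equation has two secondary variables of its own.

*Proof.* (i) As in Chickering (1996), we reduce from the feedback arc set problem. It is NP-hard to find the largest number $k^*$ of arcs in an acyclic subgraph of a digraph $D$ of in-degree at most $3$ (Garey and Johnson, 1979). Put $h=1/p$, $\hat\Sigma_{YY}=I$ and
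$$c_i=h\Big(4\mathbf e_i+\sum_{j\to i\text{ in }D}\mathbf e_j\Big).$$
If $S$ contains $k$ of the $D$-parents of $i$, the residual variance of $Y_i$ given $(Y_S,X_i)$ is $1-16h^2/(1-kh^2)$. Its logarithm is $\log(1-16h^2)-16kh^4+O(h^6)$.

For a fixed DAG, the minimum of $\ell$ is $p$ plus the sum of these logarithms. The minimum over DAGs is therefore
$$p+p\log(1-16h^2)-16k^*p^{-4}+O(p^{-5}),$$
with or without the in-degree restriction. An approximation to within $p^{-5}$ determines $k^*$ for large $p$.

(ii) It is NP-hard to find the independence number $k^*$ of a cubic graph on $m$ vertices (Garey and Johnson, 1979). Use $p=7m/2$ coordinates, two for each vertex and one for each edge. Let $v_i$ be the first coordinate vector of vertex $i$. Let $u_i$ be half the sum of its second coordinate vector and those of its three edges. These are unit vectors, and they are mutually orthogonal except that $u_i^\top u_j=1/4$ on edges.

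Take $\hat\Sigma_{YY}=I$. For $i\le m$, let the two secondary variables of node $i$ have covariances $v_i/2$ and $(1/2+m^{-4})u_i$ with $Y$. Let all other secondary variables be uncorrelated with $Y$. Formula (4) still holds, with $\Sigma_i$ the residual covariance given both secondary variables.

For a unit vector $a_i$, put $x_i=a_i^\top u_i$ and $r_i=\operatorname{dist}(a_i,\operatorname{span}(u_i,v_i))$. Then
$$a_i^\top\Sigma_ia_i=\tfrac34(1+r_i^2/3-\delta x_i^2),\qquad\delta=\tfrac43(m^{-4}+m^{-8}).$$
Optimise the lengths of all rows, and choose the last $p-m$ rows orthogonal to the rest and to each other, which is optimal by Hadamard's inequality. This gives $\inf\ell=p+m\log(3/4)+\inf J$, where the infimum is over unit vectors and
$$J=\sum_{i\le m}\log(1+r_i^2/3-\delta x_i^2)-\log\det\operatorname{Gram}(a_1,\dots,a_m).$$
Taking $a_i=u_i$ on a largest independent set and $a_i=v_i$ elsewhere gives $J=k^*\log(1-\delta)$.

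Conversely, suppose $J\le0$. Each summand is at least $\log(1-\delta)$, and the Gram determinant is at most $1-(a_i^\top a_j)^2$ for $i\ne j$. So all $r_i$ and $|a_i^\top a_j|$ are $O(\sqrt{m\delta})=O(m^{-3/2})$. On an edge, $a_i^\top a_j=x_ix_j/4+O(r_i+r_j)$, whence $|x_ix_j|=O(m^{-3/2})$.

For large $m$, the set $\{i:x_i^2>1/(4m)\}$ is therefore independent, and $\sum_i x_i^2\le k^*+1/4$. Concavity gives
$$J\ge\sum_i x_i^2\log(1-\delta)\ge(k^*+1/4)\log(1-\delta).$$
Since $p^{-5}=o(\delta)$, the approximation determines $k^*$. ∎

### 2.4 Estimating sparse graphs from data

For linear forms $f,g$ in $(Y,X)$, write $\langle f,g\rangle=\mathbb E(fg)$, and write $\langle f,g\rangle_n$ for the average of $fg$ over $n$ independent observations. Let $\sin$ and $\sin_n$ be the sines of the corresponding angles. Both are metrics on lines. Population quantities involving an estimated form refer to a fresh observation.

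For $S\subseteq V\setminus\{i\}$ with $|S|\le d$, let $\mathcal E_{i,S}=\operatorname{span}(Y_i,Y_S,X_i)$. The union $\mathcal E_i=\bigcup_S\mathcal E_{i,S}$ is the set of candidate residuals for equation $i$.

**Definition 2 (Convex estimator).** Solve
$$\text{minimise } L\Big(\sum_{i,S}N_{i,S}\Big)\quad\text{over } N_{i,S}\succeq0\text{ supported on the coordinates }(Y_i,Y_S,X_i). \tag{5}$$
Write each optimal block as a sum of matrices $vv^\top$, and identify $v$ with the form $v^\top(Y,X)$. This gives a finite list $\mathcal F_i$ of forms in $\mathcal E_i$. Let
$$\hat e_i\in\arg\max\Big\{\sum_{f\in\mathcal F_i}\langle e,f\rangle_n^2:\ e\in\mathcal E_i,\ \|e\|_n=1\Big\}.$$
Given $\beta$, let $\widehat{\mathrm{pa}}(i)$ be a smallest $S$ such that $\sin_n(\hat e_i,e)\le\beta/4$ for some nonzero $e\in\mathcal E_{i,S}$.

Program (5) is a restriction of (2) to a cone of bounded factor width (Boman et al., 2005). It has one block of order at most $d+2$ for each candidate parent set, and almost surely has a solution when $n\ge d+2$. The rounding requires one small eigenvalue problem per block. There is no penalty, and $\hat e_i$ has no tuning parameter other than $d$.

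For exact recovery of a CDAG we remove sinks in turn. Suppose that $\operatorname{Cov}(Z)\preceq\bar sI$, where $\bar s\in[s,\infty]$, and set
$$\kappa=\min(\bar s,1)/s.$$
The choice $\bar s=\infty$, $\kappa=1/s$ is always available.

**Definition 3 (Peeling estimator).** The inputs are $d,s,\kappa,\beta$ and two independent samples of size $n$. Put $\eta=\beta/(512\kappa)$ and $R=V$. For each $j\in R$, proceed as follows.

1. On the first sample, regress $Y_j$ on $(Y_S,X_j)$ for every $S\subseteq R\setminus\{j\}$ with $|S|\le d$. Choose a smallest $S$ whose residual sum of squares is within a factor $1+\beta^2/4$ of the least. Call its residual form $e$.
2. On the first sample, check that $|\langle e,z\rangle_n|\le6\eta\|e\|_n\|z\|_n$ for all $z$ in each *test space* $\operatorname{span}(Y_S,X_j,Y_U,X_k)$, where $U\subseteq R\setminus\{j\}$, $|U|\le d$ and $k\in R$.
3. On the second sample, regress $e$ on $X_j$. Check that the residual has absolute sample correlation at most $(\beta/16)\sqrt{s/\kappa}$ with every $X_k$.

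Every node that passes both checks is assigned its set $S$ as parents, and all such nodes are removed from $R$ together. Repeat until $R$ is empty or no node passes.

This takes $O(p^{d+3})$ matrix computations of order $O(d)$. Checking a candidate neighbourhood against all other small sets, as in step 2, is an idea from undirected models (Bresler, Mossel and Sly, 2013; Misra et al., 2020).

## 3 Results

### 3.1 Two lemmas

Fix $\alpha\in(0,1)$ and put $\Lambda=d\log(ep/d)+\log(1/\alpha)$. Call a space of forms *local* if it is spanned by at most $5d$ of the variables $Y_i,X_i,\varepsilon_i$, $i\in V$.

**Lemma 1 (Concentration).** There is an absolute constant $C_0$ such that, if $0<\eta\le1$ and $n\ge C_0\Lambda/\eta^2$, then with probability at least $1-\alpha$,
$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\eta\|f\|\|g\|\quad\text{for all }f,g\text{ in a common local space}. \tag{6}$$

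*Proof.* An orthonormal basis of a $k$-dimensional space of forms yields an $n\times k$ standard Gaussian data matrix. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt k+x$ of $\sqrt n$ (Davidson and Szarek, 2001). Take a union bound over the at most $\exp\{Cd\log(ep/d)\}$ local spaces. ∎

A form $f=a^\top Y+\gamma X_i$ decomposes orthogonally as
$$f=q^\top\varepsilon+g,\qquad q=A^{-\top}a,\qquad g=q^\top Z+\gamma X_i. \tag{7}$$
Its squared distance from the line through $\varepsilon_i$ is
$$m(f)=\|f-q_i\varepsilon_i\|^2=|q_{-i}|^2+\|g\|^2.$$
The next lemma says that a candidate for equation $i$ cannot borrow from other equations without acquiring their secondary effects.

**Lemma 2 (Cost of mixing equations).** Under Assumption 2,
$$\|g\|^2\ge s\,m(f)/8-\rho_iq_i^2/4.$$
If $\rho_i=0$, then $\|g\|^2\ge s\,m(f)/2$.

*Proof.* Let $\zeta_i=Z_i-\mathbb E(Z_i\mid X_i)$, so that $\|\zeta_i\|^2=\rho_i$. The form $g-q_i\zeta_i$ equals $q_{-i}^\top Z_{-i}$ plus a multiple of $X_i$. Hence $s|q_{-i}|^2\le\|g-q_i\zeta_i\|^2$. If $\rho_i=0$, this gives $s\,m(f)\le2\|g\|^2$. In general it gives $s\,m(f)\le3\|g\|^2+2\rho_iq_i^2$, and we divide by $8$. ∎

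The form $g$ may be spread thinly over all $p$ secondary variables. Program (5) penalises $\|g\|^2$ without having to estimate $g$.

### 3.2 Graphs with feedback and invalid secondary variables

We measure the error in equation $i$ by $\sin^2(\hat e_i,\varepsilon_i)=\min_\lambda\mathbb E(\varepsilon_i-\lambda\hat e_i)^2$. This loss does not depend on the units of any variable.

**Theorem 3 (Estimation).** In model (1), with $G$ possibly cyclic, suppose that Assumptions 1 and 2 hold and that $\max_i\rho_i\le1$. With probability at least $1-\alpha$,
$$\frac1p\sum_i\sin^2(\hat e_i,\varepsilon_i)\le Cr,\qquad r=\frac{\Lambda}{ns^2}+\frac{\bar\rho}{s}.$$
If Assumption 3 also holds, then on the same event $\widehat{\mathrm{pa}}(i)=\mathrm{pa}(i)$ for all but a fraction $Cr/\beta^2$ of the nodes.

*Proof.* Let $\eta^2=C_0\Lambda/n$. If $\eta>s/64$, both claims are trivial. Otherwise, work on the event (6).

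Decompose each $f\in\mathcal F_i$ as in (7), and define
$$t_i=\sum_{f\in\mathcal F_i}q_i^2,\quad m_i=\sum_{f\in\mathcal F_i}m(f),\quad T=\sum_it_i,\quad M=\sum_im_i,\quad Q=\sum_i\sum_{f\in\mathcal F_i}qq^\top.$$
Then $Q_{ii}=t_i+o_i$ with $o_i\ge0$ and $\sum_i o_i\le M$. The solution $\hat N$ of (5) has $\hat N_{YY}=A^\top QA$, so
$$L(\hat N)+\log\det(A^\top A)=\sum_f\|f\|_n^2-\log\det Q.$$

*Step 1: a lower bound at the solution.* Put $\delta_i=\|\varepsilon_i\|_n^2-1$, so that $|\delta_i|\le\eta$. Apply (6) to $\varepsilon_i$ and $f-q_i\varepsilon_i$, which are orthogonal, to get
$$\|f\|_n^2\ge(1+\delta_i)q_i^2-2\eta|q_i|\sqrt{m(f)}+(1-\eta)m(f).$$
Sum over all forms and use the Cauchy–Schwarz inequality. Since $T+M=\operatorname{tr}Q+\sum_f\|g\|^2$, Lemma 2 gives
$$\sum_f\|f\|_n^2\ge\operatorname{tr}Q+\frac{sM}8-\frac14\sum_i\rho_it_i+\sum_i\delta_it_i-2\eta\sqrt{TM}-\eta M.$$

*Step 2: comparison with the truth.* The form
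$$u_i=\varepsilon_i+\zeta_i=a_i^\top Y-\mathbb E(Z_i\mid X_i)$$
lies in $\mathcal E_i$. The lists $\{u_i\}$ define a feasible point with $Q=I$, and by (6),
$$\|u_i\|_n^2\le1+\delta_i+2\eta\sqrt{\rho_i}+2\rho_i\le1+\delta_i+\eta^2+3\rho_i.$$
Let $\psi(x)=x-1-\log x$ and $\Phi=\sum_i\psi(Q_{ii})$. Hadamard's inequality gives $\operatorname{tr}Q-\log\det Q-p\ge\Phi$. Optimality of $\hat N$ therefore implies
$$\Phi+\frac{sM}8\le\sum_i\delta_i(1-t_i)+\frac14\sum_i\rho_it_i+2\eta\sqrt{TM}+\eta M+p(\eta^2+3\bar\rho). \tag{8}$$

*Step 3: absorbing the error terms.* For $|\lambda|\le1/2$ and $x>0$,
$$\lambda(x-1)-\psi(x)\le-\lambda-\log(1-\lambda)\le\lambda^2.$$
Taking $\lambda=\pm4\eta$ gives $\eta|x-1|\le\psi(x)/4+4\eta^2$. Taking $\lambda=1/2$ gives $x\le2\psi(x)+2$. Consequently,
$$\sum_i\delta_i(1-t_i)\le\frac\Phi4+4p\eta^2+\eta M,\qquad \frac14\sum_i\rho_it_i\le\frac{\Phi+p\bar\rho}2,$$
$$2\eta\sqrt{TM}\le\frac{sM}{32}+\frac{32\eta^2T}s\le\frac{sM}{32}+\frac{64\eta^2}{s}(\Phi+p).$$
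Substituting into (8) and using $\eta\le s/64$, we obtain
$$\frac\Phi5+\frac{sM}{16}\le p\Big(\frac{69\eta^2}s+4\bar\rho\Big).$$
Thus $\Phi+M\le Cpr$.

*Step 4: rounding.* The definition of $\hat e_i$ and (6) give
$$\sum_{f\in\mathcal F_i}\|f\|_n^2\sin_n^2(\hat e_i,f)\le\sum_{f\in\mathcal F_i}\|f\|_n^2\sin_n^2(u_i,f)\le\sum_{f\in\mathcal F_i}\|f-q_iu_i\|_n^2\le4(m_i+\rho_it_i).$$
Also $\sum_{f\in\mathcal F_i}\|f\|_n^2\ge t_i/2$. By the triangle inequality, whenever $t_i\ge1/4$,
$$\sin_n^2(\hat e_i,u_i)\le128m_i+32\rho_i.$$
If $t_i<1/4$, then $Q_{ii}<1/2$ or $o_i>1/4$. Since $\psi(1/2)>1/6$, there are at most $6\Phi+4M$ such nodes. Hence
$$\sum_i\sin_n^2(\hat e_i,u_i)\le Cpr. \tag{9}$$
Within a local space, $\sin^2$ and $\sin_n^2$ differ by a factor of at most $2$. Moreover $\sin^2(u_i,\varepsilon_i)\le\rho_i$. The first claim follows.

*Step 5: parent sets.* Suppose that $S$ omits a parent $j$ of $i$, and let $e\in\mathcal E_{i,S}$. Then $u_i-e$ has coefficient $a_{ij}$ on $Y_j$, and otherwise involves only $X_i$ and at most $2d$ primary variables. So $\|u_i-e\|\ge\beta$. Since $\|u_i\|^2\le2$, it follows that $\sin_n(u_i,e)\ge\beta/2$.

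Thus $\sin_n(\hat e_i,u_i)<\beta/4$ implies $\widehat{\mathrm{pa}}(i)=\mathrm{pa}(i)$. Markov's inequality and (9) complete the proof. ∎

**Remark 3.** If misspecified edges $X_k\to Y_i$ enter a fraction $\theta$ of the equations, then under the conditions of the theorem they add at most $C\theta/s$ to the bound. Their locations need not be known. Oates et al. (2014) observed gradual degradation of this kind in simulations of their own estimator.

### 3.3 Exact recovery of CDAGs

A node with many children might imitate a sink through cancellations among its descendants. The next lemma excludes this, with constants that do not depend on the number of children.

**Lemma 3 (No false sinks).** Consider a CDAG satisfying Assumptions 1–3 and $\operatorname{Cov}(Z)\preceq\bar sI$. Let $R$ be closed under taking parents, and let $j\in R$ have a child in $R$. Let $S\subseteq R\setminus\{j\}$ with $|S|\le d$, and let $e\in\mathcal E_{j,S}$ be a unit form orthogonal to $X_j$, with coefficient $\lambda>0$ on $Y_j$.

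Suppose that $|\langle e,z\rangle|\le\tau\|z\|$ on every test space, where $\tau\le\beta/(64\kappa)$. Then
$$\mu:=\max_k|\operatorname{corr}(e,X_k)|\ge(\beta/8)\sqrt{s/\kappa}.$$

*Proof.* Write $e=q^\top\varepsilon+g$ as in (7). The vector $q$ is supported on $R$. Put $m=m(e)=1-q_j^2$. Let $D$ be the set of children of $j$ in $R$, and put $K=D\cup\{j\}$, $O=R\setminus K$ and $b_k=a_{kj}/\lambda$. Comparing coefficients of $Y_j$ gives
$$\sum_{k\in K}q_kb_k=1. \tag{10}$$
Since $1/\lambda\ge\operatorname{sd}(Y_j\mid Y_S,X_j)$, Assumption 3 gives $|b_k|\ge\beta$ for $k\in D$.

For $k\in K$, the form $z_k=\varepsilon_k-b_ke$ does not involve $Y_j$, and it lies in a test space. We have
$$\langle e,z_k\rangle=q_k-b_k,\qquad\|z_k\|^2=(q_k-b_k)^2+1-q_k^2.$$
It follows that $|q_k-b_k|\le2\tau\sqrt{1-q_k^2}$. In particular, $|q_k|\ge\beta/2$ on $D$. As $D$ is nonempty and $\sum_{k\in D}q_k^2\le m$, both $\sqrt m$ and $\sum_{k\in D}|q_k|$ are at most $2m/\beta$. Now (10) yields
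$$\|g\|^2+|q_O|^2=1-\sum_{k\in K}q_k^2=\sum_{k\in K}q_k(b_k-q_k)\le2\tau\Big(\sqrt m+\sum_{k\in D}|q_k|\Big)\le\frac m{8\kappa}. \tag{11}$$

Lemma 2 gives $\|g\|^2\ge sm/2>0$. If $\bar s\ge1$, then $\kappa=1/s$ and this contradicts (11). So $\bar s=\kappa s$, and
$$\|q_O^\top Z_O\|^2\le\kappa s|q_O|^2\le sm/8\le\|g\|^2/4.$$
The form $g$ is orthogonal to $X_j$, and equals $q_D^\top Z_D+q_O^\top Z_O$ plus a multiple of $X_j$. Hence
$$\|g\|^2=\sum_{k\in D}q_k\langle e,Z_k\rangle+\langle g,q_O^\top Z_O\rangle\le\frac{2m}\beta\sqrt{\kappa s}\,\mu+\frac{\|g\|^2}2.$$
Combining this with $\|g\|^2\ge sm/2$ proves the claim. ∎

**Theorem 4 (Exact recovery).** Consider a CDAG satisfying Assumptions 1–3 and $\operatorname{Cov}(Z)\preceq\bar sI$. The peeling estimator returns $G$ with probability at least $1-2\alpha$, provided that
$$n\ge\frac C{\beta^2}\Big(\kappa^2\Lambda+\frac{\kappa}{s}\log\frac p\alpha\Big).$$

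*Proof.* Let $R_1=V$, and obtain $R_{l+1}$ from $R_l$ by deleting all its true sinks. These sets are deterministic and closed under taking parents. It suffices to show that, on each $R_l$, exactly the sinks pass and their parents are found.

With probability at least $1-\alpha$, the first sample satisfies (6) with $\eta=\beta/(512\kappa)$. Given that sample, the forms $e$ computed on the sets $R_l$ are fixed. Let $e^\circ$ denote the population residual of $e$ on $X_j$.

Apply the argument of Lemma 1 to the second sample and the at most $p^3$ spaces $\operatorname{span}(e,X_j,X_k)$. With probability at least $1-\alpha$, every statistic in step 3 is within $C\sqrt{\log(p/\alpha)/n}$ of $\operatorname{corr}(e^\circ,X_k)$. By the condition on $n$, this error is at most $(\beta/32)\sqrt{s/\kappa}$.

*Case (a): $j$ is a sink.* After multiplication by $a_{jj}$, each residual in step 1 has the form $\varepsilon_j+z$ with $z$ orthogonal to $\varepsilon_j$. By (6),
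$$\|\varepsilon_j+z\|_n^2-\|\varepsilon_j\|_n^2\ge\|z\|^2/2-2\eta\|z\|\ge-2\eta^2.$$
If $S$ omits a parent, then $\|z\|\ge\beta$ and the left side is at least $0.49\beta^2$. If $S=\mathrm{pa}(j)$, the left side is at most zero, so $\|z\|\le4\eta$. Step 1 therefore selects $\mathrm{pa}(j)$.

The sample correlation of $e=\varepsilon_j+z$ with any test form is at most $\eta(5+4\eta)/(1-\eta)\le6\eta$, so step 2 is passed.

For step 3, write $e^\circ=\varepsilon_j+q^\top\varepsilon+g$, where $g$ is the residual of $q^\top Z$ on $X_j$. Then $|q|^2+\|g\|^2\le\|z\|^2$ and $\|g\|^2\le\operatorname{Var}(q^\top Z)$, so $\|g\|^2\le\kappa s\|z\|^2$. Since $\|e^\circ\|\ge1$,
$$|\operatorname{corr}(e^\circ,X_k)|\le4\eta\sqrt{\kappa s}=(\beta/128)\sqrt{s/\kappa}.$$
Hence step 3 is passed.

*Case (b): $j$ is not a sink.* Suppose that step 2 is passed. By (6), $|\langle e,z\rangle|\le8\eta\|e\|\|z\|$ on each test space. These spaces contain $X_j$, so replacing $e$ by $e^\circ$ cannot increase its cosine with any of them. Lemma 3 applies to $e^\circ/\|e^\circ\|$ with $\tau=8\eta$. Some statistic in step 3 then has absolute value at least $(3\beta/32)\sqrt{s/\kappa}$, and $j$ is rejected. ∎

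### 3.4 Lower bounds

**Theorem 5 (Optimality).** The following bounds hold even for CDAGs with $X\sim N(0,I)$ and known $\Gamma$.

(i) Let $p\ge8d$. For any estimated forms $\hat e_i$, there is a CDAG satisfying Assumption 1, with $\Gamma=I$, for which
$$\mathbb E\,\frac1p\sum_i\sin^2(\hat e_i,\varepsilon_i)\ge c\min\Big\{1,\frac{d\log(p/d)}n\Big\}.$$

(ii) Let $p\ge8$. Suppose that an estimator recovers, with probability at least $3/4$, every CDAG of in-degree at most $1$ that has $\Gamma=\sqrt s\,I$ and satisfies Assumption 3. Then $n\ge\log\lfloor p/2\rfloor/(8s\beta^2)$.

*Proof.* (i) We reduce to the usual argument for sparse regression (Raskutti, Wainwright and Yu, 2011). Let the first $k=\lceil p/2\rceil$ nodes satisfy $Y_j=X_j+\varepsilon_j$. For $i>k$, let
$$Y_i=b_i^\top Y_{1:k}+X_i+\varepsilon_i.$$
The Gilbert–Varshamov bound, for words of length $d$ on $\lfloor k/d\rfloor\ge4$ letters, gives a set $\mathcal B$ of $d$-sparse vectors with pairwise squared distances in $[\delta^2,2\delta^2]$. Here $|\mathcal B|\ge4$, $\log|\mathcal B|\ge cd\log(p/d)$, and the scale $\delta$ is free. Take $\delta^2=\min\{1,\log|\mathcal B|/(8n)\}$, and draw the $b_i$ independently and uniformly from $\mathcal B$.

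Fix $i>k$ and reveal the other $b_l$. Let $w$ be the vector of $Y$-coefficients of $\hat e_i$. If $w_i=0$, the loss is $1$. Otherwise define
$$\hat b_i=-\Big(w_{1:k}+\sum_{l>k,\ l\ne i}w_lb_l\Big)\Big/w_i.$$
The coefficients of $\hat e_i$ on $\varepsilon_i$ and $\varepsilon_{1:k}$ are $w_i$ and $w_i(b_i-\hat b_i)$. So the loss is at least $\tfrac12\min(1,|b_i-\hat b_i|^2)$.

The Kullback–Leibler divergence between two values of $b_i$ is at most $2n\delta^2$. Fano's inequality gives $|b_i-\hat b_i|\ge\delta/2$ with probability at least $1/4$. Sum over $i>k$.

(ii) Split the nodes into $\lfloor p/2\rfloor$ pairs, leaving any remaining node isolated. With $h=\sqrt{1-\beta^2}$, give each pair one of the matrices
$$A_0=\begin{pmatrix}h&0\\-\beta&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&-\beta\\0&h\end{pmatrix}.$$
They orient the edge in opposite directions. Their columns have unit length, so Assumption 3 holds by Remark 1. The matrix $O=A_1A_0^{-1}$ is a rotation with cosine $h$, and the divergence per observation is
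$$\tfrac s2\|O-I\|_F^2=2s(1-h)\le2s\beta^2.$$
Let one uniformly chosen pair use $A_1$ and the others $A_0$. The data carry information at most $2ns\beta^2$ about this choice. Fano's inequality then requires
$$2ns\beta^2\ge\tfrac34\log\lfloor p/2\rfloor-\log2\ge\tfrac14\log\lfloor p/2\rfloor.\qquad∎$$

The forms $\hat e_i$ do not depend on $\alpha$, so the tail bound in Theorem 3 can be integrated. For valid secondary variables and fixed $s$, it matches (i). Theorem 4 matches (ii) when $\kappa$ and $ds$ are bounded. In that regime, the minimax sample size is of order $\log p/(s\beta^2)$.

## 4 Conclusions

One secondary variable per node was known to make a linear causal network identifiable. We have shown that it also makes the Gaussian likelihood convex after a change of variables, provided that feedback is admitted. With independent errors and bounded in-degree, the same construction gives a polynomial-time estimator that attains the minimax rate for valid secondary variables of fixed strength. Its analysis needs only two facts about the network: Hadamard's inequality, and the cost of mixing equations in Lemma 2. This is why out-degree, depth and path cancellation play no part.

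Three questions remain open. (i) With feedback we recover most parent sets from $O(\log p)$ samples for fixed $d,s,\beta$, but our exact recovery result requires acyclicity. (ii) We do not know whether the factor $s^{-2}$ in Theorem 3 can be reduced to $s^{-1}$ in polynomial time. For strong secondary variables, a factor of $d$ also separates Theorems 4 and 5. (iii) Theorem 1 permits hidden confounding along a known graph, whereas the high-dimensional guarantees assume independent errors.
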